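# A short proof of the Li–Ng error bound for generalized D-gap functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that the square root of a generalized D-gap function has a local error bound, with explicit descent directions and constants, when the map of the variational inequality is locally Lipschitz and coercive and its generalized Jacobians are uniformly positive definite on certain cones. We give a short proof by inserting test points into a saddle point inequality. As in the original proof, the constants involve a Lipschitz constant of the map. An example shows that a Lipschitz constant of the D-gap function cannot take its place.

**Key words.** variational inequality, generalized D-gap function, saddle point, error bound.

**AMS subject classifications.** 49J40, 49J52, 90C33

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. These assumptions remain in force in all that follows. The variational inequality problem $VI(F,P)$ asks for a point $x\in P$ with
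$$F(x)^T(y-x)\ge 0\quad\text{for all }y\in P. \tag{1.1}$$

The D-gap function of Peng [11] and its generalization by Yamashita, Taji and Fukushima [13] turn (1.1) into an unconstrained minimization problem. The early error bounds for these functions required $F$ to be strongly monotone. The main theorem of Li and Ng [7, Theorem 4.2] requires only coercivity and a positivity condition on the generalized Jacobian of $F$. Their proof has three stages. It computes the Clarke subdifferential of the generalized D-gap function from its gradients off a null set. It then combines this formula with sign conditions, derived in two further lemmas, to obtain descent directions. Finally it applies an error bound criterion of Ng and Zheng [10], in a form that presupposes the existence of a solution. The basic properties of the gap functions are quoted from [9, 12, 13].

The closest later work known to us is that of Li, Meng and Yang [8]. They treat the ordinary D-gap function, with quadratic regularization, under a weaker positivity condition. Their error bounds rest on exact formulas for the subderivative and the regular and limiting subdifferentials, and they quote the sign conditions from [7] and [4].

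Here we prove all three assertions of the theorem of Li and Ng, for general regularization and with the original constants (Theorem 4.1). We view the generalized D-gap function as a saddle value and choose test points in the saddle point inequality. Equal test points give the size of the function and one sign condition. Test points that slide along a segment of $P$ give a bound on the directional derivative in which, for the principal descent direction, the regularization terms cancel. This replaces both the subdifferential formula and the other sign condition. The error bound then follows by minimizing one continuous function, so no error bound criterion or existence theorem is needed. From nonsmooth analysis we use only the standard properties of the generalized Jacobian recalled in section 2. Everything we need about gap functions is proved below.

Several ingredients are not new. Comparing optimal values by means of fixed test points is Danskin's device [2], and it is applied to the ordinary D-gap function in [8, Proposition 3.2]. It corresponds to the case $\tau=0$ of Proposition 3.1; our addition is to let the test points slide. Lemma 3.1 is known from [9], and (3.7) from [13]. The vertex argument in Lemma 4.1 and the splitting behind (4.5) are taken from [7]. The final minimization is the finite-dimensional form of Ekeland's principle [3, 5], whose use for error bounds goes back to Ioffe [6].

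## 2 Preliminaries

We write $d(x,C)$ for the Euclidean distance from $x$ to a set $C$, and $[f\le\epsilon]$ for $\{x:f(x)\le\epsilon\}$. A function $f\ge0$ has a *local error bound* on $\mathbb R^n$ if there are $\eta,\epsilon>0$ such that $d(x,[f\le0])\le\eta f(x)$ on $[f\le\epsilon]$. The tangent cone $T(y,P)$ at $y\in P$ is the closure of $\bigcup_{t>0}t(P-y)$. The map $F$ is *coercive* on $\mathbb R^n$ if, for each $y\in\mathbb R^n$,
$$\frac{F(x)^T(x-y)}{\|x\|}\to+\infty\quad\text{as }\|x\|\to\infty .$$

The Clarke directional derivative of a locally Lipschitz function $f$ is
$$f^\circ(x;w)=\limsup_{\xi\to x,\ t\downarrow0}\frac{f(\xi+tw)-f(\xi)}{t}.$$
It is positively homogeneous in $w$. The generalized Jacobian $\partial^cF(x)$ is the convex hull of all limits of Jacobians $\nabla F(x_i)$, where $x_i\to x$ through points of differentiability. Hence $\|V\|\le L$ for all $V\in\partial^cF(x)$ if $F$ is Lipschitz with constant $L$ near $x$.

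The multifunction $\partial^cF$ is upper semicontinuous with nonempty compact convex values, and $F(\xi')-F(\xi)\in\operatorname{co}\partial^cF([\xi,\xi'])(\xi'-\xi)$; see [1, Propositions 2.6.2 and 2.6.5]. Consequently,
$$d\left(\frac{F(\xi+tw)-F(\xi)}{t},\ \partial^cF(x)w\right)\to0\quad\text{as }\xi\to x,\ t\downarrow0. \tag{2.1}$$

## 3 Generalized D-gap functions as saddle values

As in [7, 13], let $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy the following conditions, for some $\beta,\kappa>0$ and all $x,y,y'\in\mathbb R^n$.

**P1:** $\varphi$ is of class $C^1$.

**P2:** $\varphi(x,y)\ge0$, with equality exactly when $x=y$.

**P3:** $\varphi(x,y')-\varphi(x,y)\ge\nabla_y\varphi(x,y)^T(y'-y)+\beta\|y'-y\|^2$.

**P4:** $\|\nabla_y\varphi(x,y')-\nabla_y\varphi(x,y)\|\le\kappa\|y'-y\|$.

**P5:** $\nabla_x\varphi=-\nabla_y\varphi$.

By P5, $\varphi(x-tx,y-tx)$ does not depend on $t$. Thus $\varphi(x,y)=\nu(y-x)$, where $\nu=\varphi(0,\cdot)$. Put $g=\nabla\nu$. Then $\nu(0)=0$ and $g(0)=0$ by P2, while P3 and P4 give
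$$(g(p)-g(q))^T(p-q)\ge2\beta\|p-q\|^2,\qquad \|g(p)-g(q)\|\le\kappa\|p-q\|. \tag{3.1}$$
Applying P3 to the points $0$ and $p$, in both orders, we also get
$$\beta\|p\|^2\le\nu(p)\le g(p)^Tp-\beta\|p\|^2\le(\kappa-\beta)\|p\|^2. \tag{3.2}$$

Fix $0<a<b$. The *generalized D-gap function*, denoted by $\theta^\varphi_{ab}$ in [7], is
$$\theta=\theta_a-\theta_b,\qquad\text{where }\ \theta_s(x)=\max_{y\in P}\{F(x)^T(x-y)-s\,\nu(y-x)\}. \tag{3.3}$$
By strong concavity, the maximum is attained at a unique point $y_s(x)\in P$, characterized by
$$\big(F(x)+s\,g(y_s(x)-x)\big)^T(y-y_s(x))\ge0\quad\text{for all }y\in P. \tag{3.4}$$

**Lemma 3.1** *The maps $y_a$, $y_b$ and $\theta$ are locally Lipschitz.*

**Proof.** Let $y=y_s(x)$ and $y'=y_s(x')$. Test (3.4) at $x$ with $y'$ and at $x'$ with $y$, and add:
$$s\big(g(y'-x')-g(y-x)\big)^T(y'-y)\le(F(x)-F(x'))^T(y'-y).$$
Adding and subtracting $g(y'-x)$ on the left and using (3.1), we find
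$$2s\beta\|y'-y\|\le\|F(x')-F(x)\|+s\kappa\|x'-x\|.$$
So $y_s$ is locally Lipschitz. Substituting it in (3.3) gives the same for $\theta$. $\square$

Now set
$$\Psi(x;y,y')=F(x)^T(y'-y)-a\,\nu(y-x)+b\,\nu(y'-x).$$
Definition (3.3) says that $\theta(x)=\Psi(x;y_a(x),y_b(x))$ and that
$$\Psi(x;y,y_b(x))\le\theta(x)\le\Psi(x;y_a(x),y')\quad\text{for all }y,y'\in P. \tag{3.5}$$
The next two results come from choosing $y$ and $y'$ in this saddle point inequality. For a given point $x$ we abbreviate
$$u=y_a(x)-x,\qquad v=y_b(x)-x,\qquad z=u-v=y_a(x)-y_b(x), \tag{3.6}$$
and, following [4, 7], we define the cone
$$T_{ab}(x,F,P)=T(y_b(x),P)\cap\big(-T(y_a(x),P)\big)\cap\{d:F(x)^Td\le0\}.$$

**Lemma 3.2** *For every $x\in\mathbb R^n$ we have $z\in T_{ab}(x,F,P)$ and*
$$0\le(b-a)\nu(v)\le\theta(x)\le(b-a)\nu(u). \tag{3.7}$$

**Proof.** Taking $y=y_b(x)$ and $y'=y_a(x)$ in (3.5) gives (3.7). In particular $\nu(v)\le\nu(u)$, so
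$$F(x)^Tz=b\nu(v)-a\nu(u)-\theta(x)\le(b-a)\nu(v)-\theta(x)\le0.$$
Finally, $z\in P-y_b(x)$ and $-z\in P-y_a(x)$. $\square$

**Proposition 3.1** *For all $x,w\in\mathbb R^n$ and $\tau\in\{0,1\}$,*
$$\theta^\circ(x;w)\le\max_{V\in\partial^cF(x)}(-z^TVw)+\big(a\,g(u)-b\,g(v)\big)^T(w-\tau z). \tag{3.8}$$

**Proof.** For $\xi\in\mathbb R^n$ and $t\in(0,1)$, put $\xi'=\xi+tw$ and $\zeta=y_a(\xi')-y_b(\xi)$. The points $y_b(\xi)+\tau t\zeta$ and $y_a(\xi')-\tau t\zeta$ lie on the segment joining $y_b(\xi)$ to $y_a(\xi')$, hence in $P$. By (3.5),
$$\theta(\xi')-\theta(\xi)\le\Psi\big(\xi';\,y_a(\xi'),\,y_b(\xi)+\tau t\zeta\big)-\Psi\big(\xi;\,y_a(\xi')-\tau t\zeta,\,y_b(\xi)\big).$$
With $p=y_a(\xi')-\xi'$, $q=y_b(\xi)-\xi$ and $m=w-\tau\zeta$, the right side equals
$$-(1-\tau t)\,\zeta^T\big(F(\xi')-F(\xi)\big)+a\big[\nu(p+tm)-\nu(p)\big]+b\big[\nu(q-tm)-\nu(q)\big].$$
Divide by $t$ and let $\xi\to x$, $t\downarrow0$. By Lemma 3.1, $(\zeta,p,q,m)\to(z,u,v,w-\tau z)$. Applying (2.1) to the first term, and the mean value theorem for the $C^1$ function $\nu$ to the other two, we obtain (3.8). $\square$

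## 4 The error bound theorem

Coercivity is needed only for the following lemma.

**Lemma 4.1** *If $F$ is coercive on $\mathbb R^n$, then $[\theta\le\epsilon]$ is bounded for every $\epsilon>0$.*

**Proof.** Put $r=\sqrt{\epsilon/(\beta(b-a))}$. Fix $p\in P$ and a simplex containing the closed ball with center $p$ and radius $r$. If $\theta(x)\le\epsilon$, then $\|v\|\le r$ by (3.2) and (3.7), so $e=p-v$ lies in the simplex. Since $y_b(x)-p=x-e$ and $\|g(v)\|\le\kappa r$, inequality (3.4) with $s=b$ and $y=p$ gives
$$F(x)^T(x-e)-b\kappa r\|x-e\|\le0.$$
The left side is concave in $e$, so the inequality also holds with $e$ replaced by one of the $n+1$ vertices. By coercivity, for each vertex it holds only on a bounded set of points $x$. $\square$

For $c>0$, the set of search directions of [7] is, in the notation (3.6),
$$\Omega_{abc}(x)=\begin{cases}\{z\},&\text{if }\|z\|>c\|u\|,\\ \{u,z\},&\text{if }\|z\|=c\|u\|,\\ \{u\},&\text{if }\|z\|<c\|u\|.\end{cases}$$
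We write $K=\sqrt{(\kappa-\beta)(b-a)}$, which is positive by (3.2).

**Theorem 4.1** (Li and Ng [7, Theorem 4.2]) *Let $F$ be locally Lipschitz and coercive on $\mathbb R^n$. Assume, with the convention $\inf\emptyset=+\infty$, that*
$$\mu_{ab}:=\inf\{d^TVd:\ \theta(x)\ne0,\ V\in\partial^cF(x),\ d\in T_{ab}(x,F,P),\ \|d\|=1\}>0. \tag{4.1}$$

*(i) For each $\epsilon>0$, both $\theta$ and $F$ are Lipschitz on $[\theta\le2\epsilon]$. Let $L$ be a Lipschitz constant of $F$ on this set, and let $c,\delta>0$ satisfy*
$$c\le\min\left\{1,\frac{(b-a)\beta}{2(L+b\kappa)}\right\},\qquad \delta\le\min\left\{\frac{(b-a)\beta}{2K},\frac{c\mu_{ab}}{K}\right\}. \tag{4.2}$$
*If $0<\theta(x)\le\epsilon$, then every $w\in\Omega_{abc}(x)$ is nonzero and satisfies*
$$\theta^\circ\big(x;w/\|w\|\big)\le-\delta\sqrt{\theta(x)}. \tag{4.3}$$

*(ii) With $\epsilon$ and $\delta$ as in (i), every $x\in[\theta\le\epsilon]$ satisfies $d(x,[\theta\le0])\le\frac2\delta\sqrt{\theta(x)}$.*

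*(iii) The function $\sqrt\theta$ has a local error bound on $\mathbb R^n$.*

**Proof.** (i) Both $\theta$ and $F$ are locally Lipschitz on $\mathbb R^n$, hence Lipschitz on $[\theta\le2\epsilon]$, which is bounded by Lemma 4.1. Let $0<\theta(x)\le\epsilon$. By (3.2) and (3.7),
$$0<\sqrt{\theta(x)}\le K\|u\|.$$
So $u\neq0$, and it suffices to bound the left side of (4.3) by $-\delta K\|u\|$.

Suppose first that $w=z$ and $\|z\|\ge c\|u\|$. Then $z\ne0$. With $\tau=1$ the last term of (3.8) vanishes, and $z^TVz\ge\mu_{ab}\|z\|^2$ for all $V\in\partial^cF(x)$ by Lemma 3.2 and (4.1). Hence
$$\theta^\circ\big(x;z/\|z\|\big)\le-\mu_{ab}\|z\|\le-c\mu_{ab}\|u\|\le-\delta K\|u\|. \tag{4.4}$$

Otherwise $w=u$ and $\|z\|\le c\|u\|$, and we take $\tau=0$ in (3.8). Since $[\theta\le2\epsilon]$ is a neighbourhood of $x$, we have $\|V\|\le L$ for all $V\in\partial^cF(x)$. By (3.1),
$$\big(a\,g(u)-b\,g(v)\big)^Tu=b\big(g(u)-g(v)\big)^Tu-(b-a)g(u)^Tu\le b\kappa\|z\|\|u\|-2\beta(b-a)\|u\|^2 .$$
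Therefore
$$\theta^\circ\big(x;u/\|u\|\big)\le\big(c(L+b\kappa)-2\beta(b-a)\big)\|u\|\le-\tfrac32\beta(b-a)\|u\|\le-\delta K\|u\|. \tag{4.5}$$

(ii) Let $\theta(x)\le\epsilon$ and $0<\sigma<\delta/2$. The function $\sqrt{\theta(\cdot)}+\sigma\|\cdot-x\|$ is continuous and tends to $+\infty$ at infinity, so it has a minimizer $\bar x$. Comparison with $x$ gives
$$\sqrt{\theta(\bar x)}+\sigma\|\bar x-x\|\le\sqrt{\theta(x)}, \tag{4.6}$$
and in particular $\theta(\bar x)\le\epsilon$. Suppose that $\theta(\bar x)>0$. For every unit vector $h$ and all small $t>0$, minimality gives
$$\sqrt{\theta(\bar x+th)}\ge\sqrt{\theta(\bar x)}-\sigma t>0.$$
Squaring, we get $\theta^\circ(\bar x;h)\ge-2\sigma\sqrt{\theta(\bar x)}>-\delta\sqrt{\theta(\bar x)}$, which contradicts (4.3) at $\bar x$. Thus $\theta(\bar x)=0$, and (4.6) yields $d(x,[\theta\le0])\le\sqrt{\theta(x)}/\sigma$. Let $\sigma\uparrow\delta/2$.

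(iii) Positive numbers $c,\delta$ satisfying (4.2) exist because $\mu_{ab}>0$. Now apply (ii). $\square$

**Remark 4.1** The set $[\theta\le0]$ is the solution set of $VI(F,P)$. Indeed, if $\theta(x)=0$, then $v=0$ by (3.7), and (3.4) with $s=b$ becomes (1.1). Conversely, if $x$ is a solution, then $y_a(x)=x$ by the characterization (3.4), and $\theta(x)=0$ by (3.7). The proof of (ii) does not assume that this set is nonempty. Applied with $x=0$ and $\epsilon>\theta(0)$, it produces a solution.

**Remark 4.2** Condition (4.1) was used only in the form $z^TVz\ge\mu_{ab}\|z\|^2$. Suppose instead, as in [8], that for some $\mu>0$ one has $z^T\nabla F(x)z\ge\mu\|z\|^2$ at every point $x$ where $F$ is differentiable. Since $z$ depends continuously on $x$, this inequality extends to all $x$ and all $V\in\partial^cF(x)$. So, for coercive $F$ and any $\varphi$ satisfying P1–P5, the same proof gives (i)–(iii) with $\mu$ in place of $\mu_{ab}$.

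The statement of [7, Theorem 4.2] introduces $L$ as a Lipschitz constant of $\theta$, whereas its proof, at (4.39) there, uses $L$ as a Lipschitz constant of $F$. We have followed the proof; in particular, any common Lipschitz constant of $\theta$ and $F$ on $[\theta\le2\epsilon]$ is allowed. The following example shows that an arbitrary Lipschitz constant of $\theta$ alone is not sufficient.

**Example 4.1** Let $P=\mathbb R\times\{0\}$, $a=1$, $b=2$ and $\varphi(x,y)=\frac12\|x-y\|^2$, so that $\beta=\frac12$ and $\kappa=1$. Let
$$F(x)=(x_1+12x_2,\ x_2-12x_1).$$
This linear map satisfies $d^TF(d)=\|d\|^2$, so it is coercive and $\mu_{ab}\ge1$. From (3.3),
$$\theta(x)=\tfrac14(x_1+12x_2)^2+\tfrac12x_2^2 .$$
This is a positive definite quadratic form. Hence $[\theta\le0]=\{0\}$, and $1$ is a Lipschitz constant of $\theta$ on $[\theta\le2\epsilon]$ when $\epsilon$ is small. With $L=1$, condition (4.2) permits $c=1/12$ and $\delta=\sqrt2/12$. But for $x=t(-12,1)$ with small $t>0$,
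$$d(x,[\theta\le0])=\sqrt{145}\,t>12t=\frac2\delta\sqrt{\theta(x)}.$$
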